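\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,bm,cite}
\newtheorem{prop}{Proposition}
\def\x{\boldsymbol{x}}

\begin{document}

\title{\huge\bf On Expressivity of Quadratic Networks via Horner's Rule for Splines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quadratic neuron can multiply two affine functions of its inputs. Fan, Li, Wang, Lai, and Wang expressed the benefit of this operation in two theorems. First, ReLU quadratic networks represent every univariate polynomial spline exactly, while conventional ReLU networks do not. Second, for a fixed architecture, quadratic neurons give an algebraic variety of larger dimension than quadratic activation does. We give short, self-contained proofs of both. The first is a single induction: after subtracting a constant, one divides the spline by a ramp, and one layer undoes the division. It needs no spline basis, root factorization, or subnetworks, and it shows in addition that four neurons per layer suffice. The second rests on a single coefficient of the output, and it supplies a step missing from the original argument.
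\end{abstract}

\section{INTRODUCTION}

\IEEEPARstart{M}{ost} neural networks are built from one kind of neuron, an affine function followed by an activation. Replacing the affine function by a quadratic one gives a quadratic network, and it is natural to ask what the replacement gains.

Fan \textit{et al.} \cite{source} answered with two theorems. Their universal spline approximation theorem \cite[Proposition 1]{source} separates quadratic networks from conventional ReLU networks. Its proof writes a spline as a telescoping sum of truncated polynomials, realizes each summand by a subnetwork with a clamped input, and joins the subnetworks. These come from \cite[Lemma 5]{universal}, which factors a polynomial by the fundamental theorem of algebra and multiplies the factors in a tree of paired ReLU neurons. Their dimension theorem \cite[Proposition 2]{source} separates quadratic networks from networks with quadratic activation.

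Our starting point is Horner's rule, which evaluates a polynomial through the identity $p(x)=(x-a)\,r(x)+p(a)$. If $x-a$ is replaced by a ramp, the same rule applies to a whole spline, with all its pieces at once. A product plus a constant is just what a quadratic neuron computes, so the rule itself is the network.

\textbf{Main Contributions.} We prove the spline theorem by this one identity, for arbitrary knots and degrees and assuming only continuity. The resulting network has width four. We also prove the dimension theorem for every architecture, using only the definition of dimension. Neither proof invokes a result of \cite{source} or \cite{universal}. The training method of \cite{source} is a separate subject and is not treated here.

\section{RELATED WORK}

\textbf{Splines and networks.} The classical way to decompose a spline is the truncated power basis \cite{deboor}. Hu and Xu \cite[Proposition 5.5]{huxu} use it to represent univariate splines in one hidden layer, with the powers of ReLU supplied as activations. Queiruga \cite{glu} constructs quadratic splines from gated units, one knot at a time. In several variables, He and Xu \cite{hexu} represent Lagrange finite elements using ReLU and its square, and Lai and Lim \cite{lailim} show that splines on hyperplane partitions are lattice combinations of polynomials.

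Our construction has three antecedents. Billera \cite{billera} showed that the piecewise linear functions on a simplicial complex generate its algebra of continuous piecewise polynomials; Eq.~\eqref{horner} below is a nested form of the univariate case. Horner's rule is a known way to evaluate a single polynomial by a network; see, \textit{e.g.}, \cite{powernet}. Reserving one channel for the input, and shifting a bounded signal so that it passes through ReLU unchanged, are standard devices for narrow networks \cite{dhp}. What we add is the division by a ramp, which lets one recursion run across all the knots. We know of no earlier use of it for this purpose.

\textbf{Varieties of polynomial networks.} Kileel \textit{et al.} \cite{kileel} proposed the dimension of the variety of a network as a measure of expressivity, and noted that this variety is irreducible. Our second proof keeps the embedding of one network class in the other from \cite{source}, where degrees are also compared. Its last step is the textbook argument that a proper hyperplane section of an irreducible variety has smaller dimension, which we write out in full.

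\section{EXPRESSIVITY OF QUADRATIC NETWORKS}

As in \cite{source}, a quadratic neuron computes, before activation,
\begin{equation}
q(\x)=(\x^\top\mathbf{w}^{r}+b^{r})(\x^\top\mathbf{w}^{g}+b^{g})+(\x\odot\x)^\top\mathbf{w}^{b}+c,
\label{neuron}
\end{equation}
where $\odot$ is the entrywise product. In particular, it can compute a product of two affine functions plus a constant, and hence any affine function. A quadratic layer is a map whose components all have the form \eqref{neuron}.

Let $\sigma(z)=\max\{z,0\}$ act entrywise. A ReLU quadratic network is a composition
\begin{equation}
q_H\circ\sigma\circ q_{H-1}\circ\cdots\circ\sigma\circ q_1
\end{equation}
of quadratic layers, with $H-1$ hidden layers and the output layer $q_H$. A conventional ReLU network has the same form with affine layers.

\subsection{Spline Theory}

Fix knots $t_0<\cdots<t_n$ and let $I=[t_0,t_n]$. By a \emph{spline} we mean a continuous function $S:I\to\mathbb{R}$ that agrees with a polynomial $s_i$ on each knot interval $[t_i,t_{i+1}]$. This includes the splines of \cite{source}, which satisfy further interpolation and smoothness conditions. Put
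\begin{equation}
D(S)=\deg s_0+\cdots+\deg s_{n-1},
\end{equation}
where every constant, including zero, has degree $0$.

\begin{prop}[Universal Spline Approximation]
Every spline $S$ coincides on $I$ with a ReLU quadratic network having $D(S)$ hidden layers of four neurons. If some $s_i$ has degree at least two, then no conventional ReLU network coincides with $S$ on $I$.
\label{prop:spline}
\end{prop}

\begin{proof}
By induction on $D(S)$, we build a network of this size with the two outputs $(x,S(x))$; the first is discarded at the end. If $D(S)=0$, then $S$ is constant and an output layer alone suffices.

Otherwise, let $[a,b]$ be the leftmost knot interval on which $S$ is not constant. Define the ramp $\rho(x)=\sigma(x-a)-\sigma(x-b)$ and the continuous function
\begin{equation}
T(x)=\frac{S(x)-S(a)}{\rho(x)},\qquad a<x\le t_n.
\end{equation}
On $(a,b]$ we are dividing by $x-a$, so $T$ is a polynomial there, of degree one less than that of $S$. Beyond $b$ we are dividing by the constant $b-a$, so the degrees do not change. Extend $T$ to $[t_0,a]$ by the constant $\lim_{x\downarrow a}T(x)$. Then $T$ is a spline with $D(T)=D(S)-1$. Since $\rho=0$ and $S=S(a)$ on $[t_0,a]$,
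\begin{equation}
S=\rho\,T+S(a)\qquad\text{on all of } I.
\label{horner}
\end{equation}

Take the network with outputs $(x,T(x))$, let $m=\min_I T$, and replace its output layer by the hidden layer
\begin{equation}
(y_1,y_2,y_3,y_4)=\sigma\big(x-t_0,\,x-a,\,x-b,\,T(x)-m\big).
\end{equation}
Each argument of $\sigma$ is an old output neuron with its bias $c$ shifted. The first and last arguments are nonnegative on $I$, so by \eqref{horner} the new output layer
\begin{equation}
\big(y_1+t_0,\ (y_2-y_3)(y_4+m)+S(a)\big)
\end{equation}
returns $(x,S(x))$. This completes the induction.

For the second claim, suppose that the inputs of a conventional neuron are affine in $x$ on an open interval. Its pre-activation is then affine and keeps its sign on an open subinterval, where the output is affine too. Treating the neurons in order, we find in every knot interval an open subinterval on which the network is affine. A polynomial of degree at least two is affine on no open interval.
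\end{proof}

\textbf{Remark 1.} Iterating \eqref{horner} gives a Horner form of the entire spline. For example, let $S(x)=x^2$ on $[0,1]$ and $S(x)=1+2(x-1)-(x-1)^2$ on $[1,2]$, and let $\rho_0,\rho_1$ be the ramps of these intervals. Four divisions yield
\begin{equation}
S=\rho_0\cdot\Big(\rho_0\cdot\big(1+\rho_1\cdot(2-\rho_1)\big)\Big).
\end{equation}
Note also that the construction has no shortcut connections and has $\mathbf{w}^b=0$ throughout.

\subsection{Dimension of Algebraic Variety}

\textbf{Two realizations.} Fix an architecture $\bm{d}=(d_0,\ldots,d_H)$ of positive integers, with $H\ge1$. The two polynomial networks compared in \cite{source} are
\begin{align}
p_1&=l_H\circ\sigma_1\circ l_{H-1}\circ\cdots\circ\sigma_1\circ l_1,\\
p_2&=q_H\circ q_{H-1}\circ\cdots\circ q_1.
\label{ptwo}
\end{align}
Here $\sigma_1$ squares each entry, and $l_h,q_h:\mathbb{R}^{d_{h-1}}\to\mathbb{R}^{d_h}$ are affine and quadratic layers, respectively. Both networks lie in the space of polynomial maps $\mathbb{R}^{d_0}\to\mathbb{R}^{d_H}$ of degree at most $2^H$, whose coordinates are the coefficients of the map. Let $\mathcal{F}_{\bm{d},j}$ be the set of all $p_j$, and let $\mathcal{V}_{\bm{d},j}$ be its Zariski closure.

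\textbf{Dimension.} Call a set of coordinates \emph{independent} on $\mathcal{F}$ if no nonzero polynomial in them vanishes on $\mathcal{F}$. The dimension of a variety is the largest number of coordinates independent on it; this is one of the standard equivalent definitions \cite[Ch.~9, \S5]{clo}. The same polynomials vanish on a set and on its Zariski closure, so independence can be tested on $\mathcal{F}_{\bm{d},j}$.

\begin{prop}
For every architecture $\bm{d}$,
\begin{equation}
\dim\mathcal{V}_{\bm{d},2}>\dim\mathcal{V}_{\bm{d},1}.
\end{equation}
\label{prop:dim}
\end{prop}

\begin{proof}
Choosing $q_h=l_h\odot l_h$ for $h<H$ and $q_H=l_H$ shows that $\mathcal{F}_{\bm{d},1}\subseteq\mathcal{F}_{\bm{d},2}$. Let $z$ be the coefficient of $x_1^{2^H}$ in the first output. It vanishes on $\mathcal{F}_{\bm{d},1}$, because $\deg p_1\le2^{H-1}$. It equals $1$ for the network $p_2$ in which every neuron squares its first input.

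Let $z_1,\ldots,z_k$ be coordinates independent on $\mathcal{F}_{\bm{d},1}$. It suffices to show that $z_1,\ldots,z_k,z$ are independent on $\mathcal{F}_{\bm{d},2}$. If they are not, write a nonzero relation as $z^eP(z_1,\ldots,z_k,z)=0$, where $e\ge0$ and $z$ does not divide $P$. The coefficients of $p_2$ are polynomials in its weights and biases, and $z$ is a nonzero such polynomial. We may therefore cancel $z^e$, so $P$ vanishes on $\mathcal{F}_{\bm{d},2}$. Then the nonzero polynomial $P(z_1,\ldots,z_k,0)$ vanishes on $\mathcal{F}_{\bm{d},1}$, a contradiction.
\end{proof}

\textbf{Remark 2.} The argument in \cite{source} passes directly from a proper inclusion of network classes to a strict inequality of dimensions. That step needs a justification, which the coefficient $z$ provides. To see the issue, take $\bm{d}=(1,1,1)$ and restrict $q_2$ to be affine. Then $p_1$ ranges over the constants and the polynomials of degree exactly two, while $p_2$ ranges over all polynomials of degree at most two. The inclusion is proper, yet both closures have dimension three. The example also shows that the quadratic output layer in \eqref{ptwo}, which is part of the definition in \cite{source}, cannot in general be dropped from Proposition~\ref{prop:dim}.

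\section{DISCUSSION AND CONCLUSION}

The shortest other route to the spline theorem that we know adapts the truncated power argument of \cite{deboor,huxu}. One telescopes the pieces, expands each difference at its knot, builds the powers $\sigma(x-t_i)^k$ from quadratic neurons by a separate induction, carries them to a common layer, and sums. This already avoids the fundamental theorem of algebra. Like the proof in \cite{source}, however, it has three stages: decomposing the spline, building a module for each part, and assembling the modules.

The identity \eqref{horner} replaces the three stages by one induction, whose only algebraic input is that $x-a$ divides $p(x)-p(a)$. It also makes the width independent of the knots and degrees. The cost is depth: the modular constructions can be arranged with depth logarithmic in the degree, whereas ours has $D(S)$ hidden layers. The theorem in \cite{source} places no bound on depth or width, so Proposition~\ref{prop:spline} contains it in full. The multivariate extension mentioned informally in \cite[Remark 1]{source} is not part of that theorem, and our recursion, which uses the order of the knots, does not address it.

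\end{document}
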